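# Limitations of Full Training of Two-Layer Networks: A Threshold at the Gaussian Kurtosis

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghorbani, Mei, Misiakiewicz and Montanari proved that, on Gaussian features, stochastic gradient descent (SGD) trains a quadratic two-layer network of any width to the best possible fit of a positive semidefinite quadratic target. We determine how far this result extends to features with i.i.d. coordinates of kurtosis $\kappa>1$. The Gaussian value $\kappa=3$ is a sharp threshold. To match the best network with $N$ neurons on every target, SGD needs:

1. at least $N+1$ and at most $N+4$ neurons if $\kappa>3$, however large $\kappa$ is;
2. exactly $\lceil 4N/(\kappa-1)^2\rceil$ neurons if $\kappa<3$.

The lower bound in (2) comes from targets on which the trained network fits a set of coordinates chosen by the initialization alone. The threshold is also computational. When the width is half the dimension, the normalized optimal risk can be estimated to any constant accuracy in polynomial time for $\kappa\ge3$. This problem is NP-hard for every $\kappa\in(1,3)$.

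## 1 Introduction

Suppose that we observe independent samples $(x_k,f_*(x_k))$, $x_k\in\mathbb R^d$, of a quadratic function, and fit them with a two-layer network of width $N$:
$$
f_*(x)=b_0+\langle x,Bx\rangle,\quad B\succeq0,\qquad\qquad \hat f(x;W,c)=c+\sum_{a=1}^N\langle w_a,x\rangle^2 . \tag{1}
$$
Here $W=(w_1,\dots,w_N)\in\mathbb R^{d\times N}$, and the population risk is $L(W,c)=\mathbb E[(f_*(x)-\hat f(x;W,c))^2]$. We compare three risks.

- *The best network* has risk $R_{\mathsf{NN},N}=\min_{W,c}L(W,c)$.
- *The neural tangent model* at $W$ is the linear space of functions $c+\sum_{a\le N}\langle w_a,x\rangle\langle z_a,x\rangle$. We let $R^*_{\mathsf{NT},N}$ be the infimum of its risk over $c$, the $z_a$, and also $W$. This benchmark covers lazy training from any initialization. It also covers width-$N$ networks with arbitrary second-layer weights, so $R^*_{\mathsf{NT},N}\le R_{\mathsf{NN},N}$.
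- *The trained network* has risk $R_{\mathsf{SGD},N}=\lim_{t\to\infty}\lim_{\varepsilon\to0}L(W_{\lfloor t/\varepsilon\rfloor},c_{\lfloor t/\varepsilon\rfloor})$, where $(W_k,c_k)$ are the iterates of one-pass SGD with step size $\varepsilon$. The inner limit is in probability, and the result is a function of the initialization.

We write $G=\mathrm{Var}(f_*)-R$, with the same indices, for the explained variance.

For $x\sim\mathsf N(0,I_d)$, Ghorbani, Mei, Misiakiewicz and Montanari [GMMM19, Theorem 3] proved that $R_{\mathsf{SGD},N}=R_{\mathsf{NN},N}$ for almost every initialization. The network finds the top $N$ eigendirections of $B$, whereas a randomly initialized tangent model fits along random directions. Their separation between full and lazy training for $N<d$ rests on this theorem.

The proof uses a property of Gaussian fourth moments: they turn the risk into a Frobenius distance. This raises the following question.

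> *For which feature distributions does SGD still find the best network of a given width, and how many more neurons does it need for the others?*

### 1.1 Summary of main results

Throughout, the coordinates of $x$ are i.i.d. with mean $0$, variance $1$ and finite eighth moment. We put
$$
\kappa=\mathbb E[x_1^4],\qquad \theta=(\kappa-1)/2 ,
$$
and assume $\kappa>1$, which excludes only random signs. The uniform, Gaussian and Laplace laws have $\kappa=9/5$, $3$ and $6$.

The *critical width* $N_*(N,\kappa)$ is the least $K$ such that $R_{\mathsf{SGD},K}\le R_{\mathsf{NN},N}$ in every dimension, for every target (1) and Lebesgue-almost every initialization. The table summarizes our results. Its middle column is from [GMMM19].

| | $1<\kappa<3$ | $\kappa=3$ | $\kappa>3$ |
|---|---|---|---|
| Critical width | $\lceil N/\theta^2\rceil$ | $N$ | between $N+1$ and $N+4$ |
| Worst case of $G_{\mathsf{SGD},N}/G_{\mathsf{NN},N}$ | $\theta^2$ | $1$ | $1-\Theta(1/N)$ |
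| Estimating $R_{\mathsf{NN},d/2}/\mathrm{Var}(f_*)$ to small constant error | NP-hard | polynomial | polynomial |

*Above the threshold*, the Gaussian picture survives. With four extra neurons, SGD does at least as well as every tangent model of width $N$, even one whose weights are chosen with knowledge of the target.

*Below the threshold*, the network can fail to learn the important directions. On a family of diagonal targets, SGD started from Gaussian weights fits a uniformly random set of coordinates, as it would if it ignored the target when choosing them.

*Changing the algorithm does not remove the loss.* For each $\kappa<3$, it is NP-hard to come within a small constant of the optimal normalized risk, even with a small constant fraction of extra neurons.

### 1.2 Further related work

The closest work is by Arjevani, Bruna, Kileel, Polak and Trager [ABK+25]. They compute the norm that i.i.d. features induce on quadratic networks and classify the critical points in the Gaussian case. They also show that some non-Gaussian laws produce exponentially many critical points. We study the risk at the points that SGD reaches, for all $\kappa$ and all widths.

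Most other landscape results assume that the network can represent the target. Gamarnik, Kızıldağ and Zadik [GKZ19] treat i.i.d. features at width at least $d$. McRae [McR25] treats rank-one targets with i.i.d. sub-Gaussian features. Zhang's theorem [Zha22] implies that there are no spurious local minima when $N\ge\mathrm{rank}(B)$ and $5/3<\kappa<7$. The threshold at $3$ is therefore specific to narrow networks, the regime in which [GMMM19] separates full from lazy training.

For narrow networks, the best guarantees we know of come from general rank-constrained optimization [JTK14, HLB20]. They multiply the width by the order of the squared condition number, which here is $\max(\theta,1/\theta)^2$. Theorem 3(a) is an instance of that argument. We show that this factor is attained exactly by SGD for $\theta<1$, and that it can be replaced by an additive $4$ for $\theta>1$. The second result borrows the idea of projecting a rank-one perturbation row by row from work on synchronization [MMMO17, MB24].

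Weighted low-rank approximation is NP-hard for general weights [GG11]. So is decomposition into a diagonal and a low-rank matrix [TVZ22], which corresponds to $\theta=0$. Theorem 4 concerns a fixed weight pattern that can be arbitrarily close to uniform, and holds at constant normalized error. Finally, Lufkin, Saxe and Grant [LSG24] found, in a different model, that negative excess kurtosis localizes the weights of a neuron. The same mechanism drives Theorem 2.

## 2 Main results: kurtosis above three

In this section $\kappa\ge3$, and
$$
\tau=\frac{\kappa-3}{\kappa-1}=1-\frac1\theta\in[0,1).
$$

### 2.1 Critical width

**Theorem 1.** *Let $\kappa\ge3$. For every $d$, every target (1) and almost every initialization:*

*(a) $R_{\mathsf{SGD},K}\le R^*_{\mathsf{NT},N}\le R_{\mathsf{NN},N}$ whenever $K\ge N+4\tau$;*

*(b) $G_{\mathsf{SGD},N}\ge(1-4\tau/N)\,G^*_{\mathsf{NT},N}$.*

*Conversely, let $\kappa>3$. There is $c_\kappa>0$ such that, for every $N$, some target in dimension $N+1$ has $G_{\mathsf{SGD},N}\le(1-c_\kappa/N)\,G_{\mathsf{NN},N}$ on a nonempty open set of initializations. Consequently,*
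$$
N+1\le N_*(N,\kappa)\le N+\lceil4\tau\rceil\le N+4 .
$$

In particular, $N_*=N+1$ for $3<\kappa\le11/3$. We do not determine the exact value for larger $\kappa$.

The main step is a property of the landscape. Call $(W,c)$ a *second-order point* if $\nabla L=0$ and $\nabla^2L\succeq0$ there. Let $S$ be the residual $B-WW^{\mathsf T}$ with its diagonal entries multiplied by $\theta$.

**Proposition 1.** *Let $\kappa\ge3$, and let $(W,c)$ be a second-order point of width $K$. Let $m_1\ge\dots\ge m_K$ be the eigenvalues of $W^{\mathsf T}W$. Then $S\succeq0$, and $s=\|S\|_{\rm op}$ satisfies*
$$
\sum_{a=1}^K(s^2-m_a^2)_+\le4\tau s^2 .
$$

For Gaussian features, this says that every fitted eigenvalue is at least as large as every unfitted one. For $\kappa>3$ the order can be violated, but all the violations together are worth at most four neurons.

### 2.2 Computing the optimal risk

The same inequality bounds a duality gap.

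**Corollary 1.** *Fix $\kappa\ge3$. Given $B\succeq0$, $N\ge8$ and $\delta>0$, one can estimate $R_{\mathsf{NN},N}$ to within $(\delta+8/N)\mathrm{Var}(f_*)$ in time polynomial in the input size and $1/\delta$.*

## 3 Main results: kurtosis below three

In this section $1<\kappa<3$, so $0<\theta<1$. For $T\subseteq[d]$, let $\Pi_T$ be the projector onto the coordinates in $T$.

### 3.1 Directions selected by SGD

**Theorem 2.** *Let $K\le d$. For almost every $W_0\in\mathbb R^{d\times K}$ there is a set $T=T(W_0)$ of $K$ coordinates with the following property. Let $c_0\in\mathbb R$, and let $\bar B$ be any diagonal matrix with entries in $[1,1/\theta)$. For all sufficiently small $\beta>0$, the gradient flow for $f_*(x)=\beta\langle x,\bar Bx\rangle$ started at $(W_0,c_0)$ satisfies*
$$
W_tW_t^{\mathsf T}\longrightarrow\beta\bar B\,\Pi_T .
$$
*If the columns of $W_0$ are i.i.d. $\mathsf N(0,I_d/d)$, then $T$ is uniformly distributed, and*
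$$
\lim_{\beta\to0}\ \mathbb E[R_{\mathsf{SGD},K}]/\mathrm{Var}(f_*)=1-K/d .
$$

The set $T$ does not depend on $\bar B$. The value $1-K/d$ is also the worst case of the formula for *lazy* training on Gaussian features [GMMM19, Theorem 2]. How small $\beta$ must be depends on the initialization and on $\bar B$, and we do not quantify it.

### 3.2 Critical width

**Theorem 3.** *Let $1<\kappa<3$.*

*(a) For every target (1) and almost every initialization, $R_{\mathsf{SGD},K}\le R_{\mathsf{NN},N}$ whenever $K\ge N/\theta^2$. Moreover, $G_{\mathsf{SGD},N}\ge\theta^2G_{\mathsf{NN},N}$.*

*(b) Let $K,N\le d$ and $\delta>0$. Fix any law of $(W_0,c_0)$ under which $W_0\in\mathbb R^{d\times K}$ has a density. There is a nonconstant target (1) for which, with probability at least $1-KN/d-\delta$,*
$$
G_{\mathsf{SGD},K}\le(\theta^2+\delta)\,\frac KN\,G_{\mathsf{NN},N}.
$$

*Consequently, $N_*(N,\kappa)=\lceil N/\theta^2\rceil$.*

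For features uniform on a cube, $\theta=2/5$. In the worst case SGD then explains $16\%$ of what the best network of its width explains, and it needs $6.25$ times as many neurons to catch up.

### 3.3 Computing the optimal risk

**Theorem 4.** *There is an absolute constant $c_*>0$ such that the following holds. Fix $\kappa\in(1,3)$ and set $\delta=c_*\theta(1-\theta)$. Given a rational $B\succeq0$, with $N=d/2$, each of the following tasks is NP-hard:*

*(a) estimating $R_{\mathsf{NN},N}$ to within $\delta\,\mathrm{Var}(f_*)$;*

*(b) finding a quadratic network with at most $(1+\delta)N$ neurons and arbitrary second-layer weights whose risk is at most $R_{\mathsf{NN},N}+\delta\,\mathrm{Var}(f_*)$.*

The order $\delta\asymp3-\kappa$ is optimal as $\kappa\uparrow3$. Indeed, by (2) below and the bounds $\theta\|X\|_F^2\le\|X\|_\theta^2\le\|X\|_F^2$, keeping the top $N$ eigenvalues of $B$ gives risk at most $R_{\mathsf{NN},N}/\theta$.

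## Appendix A. Technical background

### A.1 Notations

We write $\langle X,Y\rangle=\mathrm{Tr}(X^{\mathsf T}Y)$. The diagonal part of $X$ is $\mathrm{ddiag}(X)$, and $X_{\rm o}=X-\mathrm{ddiag}(X)$. Eigenvalues $\lambda_i(X)$ are in decreasing order, with $\lambda_i=0$ for $i>d$. When $\theta<1$, we put $\gamma=1-\theta$. The norm $\|\cdot\|_\theta$ comes from the inner product
$$
\langle X,Y\rangle_\theta=\sum_{i\ne j}X_{ij}Y_{ij}+\theta\sum_iX_{ii}Y_{ii}.
$$

### A.2 The risk and its critical points

The variables $x_i^2-1$ and $x_ix_j$, $i<j$, are uncorrelated, with variances $2\theta$ and $1$. Hence $\mathrm{Var}\langle x,Xx\rangle=2\|X\|_\theta^2$ for symmetric $X$. With $M=WW^{\mathsf T}$, this gives
$$
L(W,c)=r^2+2\Phi(M),\qquad r=c-b_0+\mathrm{Tr}(M-B),\qquad\Phi(M)=\|B-M\|_\theta^2 . \tag{2}
$$
By definition, $\langle S,X\rangle=\langle B-M,X\rangle_\theta$. Thus, for every symmetric $M'$,
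$$
\Phi(M')-\Phi(M)=\|M'-M\|_\theta^2-2\langle S,M'-M\rangle . \tag{3}
$$
In the coordinates $(W,r)$, a point is critical exactly when $r=0$ and $SW=0$. It is a second-order point if, in addition,
$$
\|WZ^{\mathsf T}+ZW^{\mathsf T}\|_\theta^2\ge2\langle S,ZZ^{\mathsf T}\rangle\qquad\text{for all }Z. \tag{4}
$$
At a critical point $SM=0$. The nonzero eigenvalues of $M+\alpha S$ are therefore those of $M$ together with those of $\alpha S$. Also $\langle B-M,M\rangle_\theta=0$, so the explained variance is
$$
2\|B\|_\theta^2-2\Phi(M)=2\|M\|_\theta^2 . \tag{5}
$$

### A.3 Dynamics

We use the following standard facts; see [GMMM19, Lemmas 8 and 9].

**Lemma 1.** *(a) Let $F$ be analytic with compact sublevel sets. Every trajectory of its gradient flow converges to a critical point. For almost every starting point, the Hessian at the limit is positive semidefinite.*

*(b) As $\varepsilon\to0$, the SGD iterates $(W_{\lfloor t/\varepsilon\rfloor},c_{\lfloor t/\varepsilon\rfloor})$ converge in probability to the gradient flow of $L$, uniformly on bounded time intervals.*

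Part (a) applies to $L$ because $\theta>0$. Part (b) holds for our features because the stochastic gradient is a polynomial in $(W,c)$ with square-integrable coefficients. So $R_{\mathsf{SGD},K}$ is the value of $L$ at the limit of the flow, and for almost every initialization this limit is a second-order point.

## Appendix B. Proofs for kurtosis above three

### B.1 Landscape: proof of Proposition 1

**Step 1. The residual is positive semidefinite.** Write $S=S_+-S_-$, where $S_\pm\succeq0$ and $S_+S_-=0$. Since $SM=0$, we have $S_-M=0$. Moreover, $B-M=S-\tau\,\mathrm{ddiag}(S)$. As $B\succeq0$,
$$
0\le\langle B,S_-\rangle=-\|S_-\|_F^2+\tau\|\mathrm{ddiag}(S_-)\|_F^2-\tau\langle\mathrm{ddiag}(S_+),\mathrm{ddiag}(S_-)\rangle\le-(1-\tau)\|S_-\|_F^2 .
$$
Hence $S\succeq0$.

**Step 2. Test directions.** We may assume $s>0$. Let $v$ be a unit vector with $Sv=sv$, so that $W^{\mathsf T}v=0$. If $Wg=0$ for a unit vector $g$, then $Z=vg^{\mathsf T}$ violates (4). So $W$ has rank $K$. After multiplying on the right by an orthogonal matrix, we have $W=U\,\mathrm{diag}(m)^{1/2}$ with $U^{\mathsf T}U=I_K$.

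Let $u_i\in\mathbb R^K$ be the rows of $U$, so that $\|u_i\|\le1$. Put $\hat u_i=u_i/\|u_i\|$, with $\hat u_i=0$ if $u_i=0$. Define
$$
p_a=\sum_iv_i^2\hat u_{ia}^2,\qquad\text{so that}\qquad\sum_ap_a\le1 .
$$
Fix $a$. Let $F\in\mathbb R^{d\times K}$ have rows $v_i\hat u_{ia}\hat u_i$, and set
$$
Y=ve_a^{\mathsf T}-\tau F,\qquad Z=Y\,\mathrm{diag}(m)^{-1/2}.
$$
Then $WZ^{\mathsf T}=UY^{\mathsf T}$, and $\|F\|_F^2=\langle F,ve_a^{\mathsf T}\rangle=p_a$.

**Step 3. The two sides of (4).** We have
$$
\|Y\|_F^2=1-2\tau p_a+\tau^2p_a,\qquad\|U^{\mathsf T}Y\|_F^2\le\tau^2p_a,\qquad(UY^{\mathsf T})_{ii}=(1-\tau)v_iu_{ia},
$$
where the middle bound uses $U^{\mathsf T}v=0$. Since $(\theta-1)(1-\tau)=\tau$,
$$
\begin{aligned}
\tfrac12\|UY^{\mathsf T}+YU^{\mathsf T}\|_\theta^2
&=\|Y\|_F^2+\mathrm{Tr}[(U^{\mathsf T}Y)^2]+2(\theta-1)\sum_i(UY^{\mathsf T})_{ii}^2\\
&\le1-2\tau p_a+2\tau^2p_a+2\tau(1-\tau)p_a=1 .
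\end{aligned}
$$
By Step 1, $S\succeq s\,vv^{\mathsf T}$. Therefore
$$
\langle S,ZZ^{\mathsf T}\rangle\ge s\,(Z^{\mathsf T}v)_a^2=s(1-\tau p_a)^2/m_a .
$$
Now (4) gives $m_a\ge s(1-\tau p_a)^2$, and so $m_a^2\ge s^2(1-4\tau p_a)$. Summing over $a$ proves the proposition. ∎

### B.2 Upper bounds: proof of Theorem 1(a) and (b)

By Lemma 1, it suffices to consider a second-order point of width $K\ge N$. Put $C=M+S$. Then $C\succeq0$, $\|C\|_F^2=\|M\|_F^2+\|S\|_F^2$, and $\lambda_i(C)\le\max(m_i,s)$ for $i\le K$.

Let $M'$ be the symmetric matrix of a function in any tangent model of width $N$. Then $QM'Q=0$, where $Q$ projects onto the orthogonal complement of the $N$ weight vectors. By Cauchy interlacing and $C\succeq0$,
$$
\|M'-C\|_F^2\ge\|QCQ\|_F^2\ge\sum_{i>N}\lambda_i(C)^2 .
$$
Using (3) and $\|\cdot\|_\theta\ge\|\cdot\|_F$, we obtain
$$
\begin{aligned}
\Phi(M')-\Phi(M)&\ge\|M'-C\|_F^2-\|S\|_F^2\\
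&\ge\sum_{a\le K}m_a^2-\sum_{a\le N}\max(m_a,s)^2\\
&\ge(K-N)s^2-\sum_{a\le K}(s^2-m_a^2)_+\ \ge\ (K-N-4\tau)s^2 .
\end{aligned}\tag{6}
$$
This proves (a).

For (b), take $K=N$. We may assume $N>4\tau$. Inequality (6) gives $G^*_{\mathsf{NT},N}\le G_{\mathsf{SGD},N}+8\tau s^2$. By (5) and Proposition 1,
$$
G_{\mathsf{SGD},N}=2\|M\|_\theta^2\ge2\sum_am_a^2\ge2(N-4\tau)s^2 . \tag{7}
$$
Eliminating $s^2$ gives (b). ∎

### B.3 A spurious minimum: proof of the converse in Theorem 1

Let $d=N+1$, $u=(e_1-e_2)/\sqrt2$ and $v=(e_1+e_2)/\sqrt2$. Fix $m$ with $\max(1/\theta,1/2)<m<1$, and set
$$
M=m\,uu^{\mathsf T}+2\sum_{i\ge3}e_ie_i^{\mathsf T},\qquad B=M+vv^{\mathsf T}-\tfrac\tau2\Pi_{\{1,2\}} .
$$
Then $0\preceq B\preceq2I$ and $S=vv^{\mathsf T}$.

Every symmetric matrix of rank $N$ near $M$ has the form
$$
M'=M+\Delta+\langle y,(M+X)^{-1}y\rangle\,vv^{\mathsf T},\qquad\Delta=X+yv^{\mathsf T}+vy^{\mathsf T}.
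$$
Here $X$ is symmetric with $Xv=0$, $y\perp v$, and the inverse is taken on $v^\perp$. Write $y=\alpha u+y'$ with $y'\perp u$. Since $X_{11}=X_{22}$, we have $\Delta_{11}-\Delta_{22}=2\alpha$. Hence $\|\mathrm{ddiag}(\Delta)\|_F^2\ge2\alpha^2$.

By (3), up to terms of third order in $(X,y)$, the difference $\Phi(M')-\Phi(M)$ equals
$$
\|\Delta\|_\theta^2-2\alpha^2/m-\|y'\|^2\ \ge\ \|X\|_F^2+\|y'\|^2+2(\theta-1/m)\alpha^2 .
$$
So $M$ is a strict local minimum of $\Phi$ among matrices of rank at most $N$.

For small $\zeta>0$, it follows that $L\ge2\Phi(M)$ on the compact set $\{\|WW^{\mathsf T}-M\|_F^2+r^2\le\zeta\}$, with strict inequality on its boundary. Since $L$ decreases along the flow, trajectories started close enough to $\{WW^{\mathsf T}=M,\ r=0\}$ never leave this set.

On the other hand, $M'=M+m(vv^{\mathsf T}-uu^{\mathsf T})$ is positive semidefinite of rank $N$ and has the same diagonal as $M$. By (3), $\Phi(M')-\Phi(M)=-2m(1-m)$. Since $G_{\mathsf{NN},N}\le2\|B\|_\theta^2\le16\theta N$, we can take $c_\kappa=m(1-m)/(4\theta)$.

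Widths below $N$ cannot fit $B=I_N$, so $N_*\ge N+1$. ∎

### B.4 Duality: proof of Corollary 1

For $\kappa=3$, the optimum is $2\sum_{i>N}\lambda_i(B)^2$. For $\kappa>3$ we dualize the diagonal, as in [ZW03]. For diagonal $D$, let
$$
h(D)=\min_{M'\succeq0,\ \mathrm{rank}\,M'\le N}\ \|B+D-M'\|_F^2-\|D\|_F^2/\tau .
$$
With $E=B-M'$, the expression being minimized is $\|E\|_F^2+2\langle E,D\rangle-\|D\|_F^2/(\theta-1)$. It is concave in $D$, and its maximum $\Phi(M')$ is attained at $D=(\theta-1)\,\mathrm{ddiag}(E)$. So $h$ is concave and $h\le R_{\mathsf{NN},N}/2$.

Let $M$ be a global minimizer of width $N$, and put $D_*=(\theta-1)\,\mathrm{ddiag}(B-M)$. Then $B+D_*=C$ and $\Phi(M)=\|S\|_F^2-\|D_*\|_F^2/\tau$. The bounds in (6) and (7), together with (5), give for $N\ge8$
$$
h(D_*)\ge\Phi(M)-4\tau s^2\ge\Phi(M)-8\|B\|_\theta^2/N .
$$

The point $D_*$ lies in the ball $\|D\|_F\le(\theta-1)\|B\|_\theta$. On this ball, one eigendecomposition gives $h(D)$ and a supergradient of norm $O_\kappa(\|B\|_\theta)$. Projected supergradient ascent therefore finds the maximum of $h$ on the ball to within $\delta\|B\|_\theta^2$ in $O_\kappa(\delta^{-2})$ steps. ∎

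## Appendix C. Proofs for kurtosis below three

### C.1 Landscape

**Lemma 2.** *Let $\theta<1$, and let $(W,c)$ be a second-order point of width $K$. Let $m_1\ge\dots\ge m_K$ be the eigenvalues of $W^{\mathsf T}W$.*

*(a) $\lambda_1(S)\le m_K$.*

*(b) If $B=I_d$ and $K\le d$, then $M=\Pi_T$ for a set $T$ of size $K$.*

*Proof.* (a) Suppose $Sv=sv$ with $s>0$ and $\|v\|=1$, so that $W^{\mathsf T}v=0$. Let $g$ be a unit eigenvector of $W^{\mathsf T}W$ for $m_K$. For $Z=vg^{\mathsf T}$, the left side of (4) is at most $2m_K$, and the right side is $2s$.

(b) Here $S=A-M$, where $A=\theta I+\gamma\,\mathrm{ddiag}(M)$ is diagonal and positive definite. The equation $SM=0$ reads $AM=M^2$. Hence $A$ commutes with $M$ and with the projector $P$ onto its range. It follows that $M=AP$ and $S=A(I-P)$. If $\mathrm{rank}\,P<K$, then $m_K=0<\lambda_1(S)$, which contradicts (a).

Suppose that $0<P_{ii}<1$ for some $i$. Normalize $Pe_i$ and $(I-P)e_i$ to unit vectors $u$ and $v$. Then $Mu=A_{ii}u$, $Sv=A_{ii}v$ and $u_iv_i\ne0$. For $Z=vu^{\mathsf T}W$, the right side of (4) is $2A_{ii}^2$. The left side is $A_{ii}^2\|uv^{\mathsf T}+vu^{\mathsf T}\|_\theta^2<2A_{ii}^2$, a contradiction.

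Thus $P=\Pi_T$ with $|T|=K$, and $M$ is diagonal. For $i\in T$ we have $M_{ii}=\theta+\gamma M_{ii}$, so $M_{ii}=1$. ∎

### C.2 Dynamics: proof of Theorem 2

After rescaling time by a factor $8$, the gradient flow is
$$
\dot W=(S-\tfrac r2I)W,\qquad\dot c=-\tfrac r4,\qquad S=A-M,\qquad A=\theta\beta\bar B+\gamma\,\mathrm{ddiag}(M). \tag{8}
$$
The rank of $W$ is constant in time, and $\widetilde W=e^{-2c}W$ satisfies $\frac{d}{dt}\widetilde W=S\widetilde W$.

**Step 1. Definition of $T$.** Suppose first that $\bar B=I$ and $\beta\ge0$. Put $q=\|W\|_F^2$, $\widehat W=W/\sqrt q$ and $\widehat M=M/q$. Multiples of the identity in (8) do not affect $\widehat W$. Hence, in the time variable $\sigma=\int_0^tq$,
$$
\frac{d\widehat W}{d\sigma}=\big(\gamma\,\mathrm{ddiag}(\widehat M)-\widehat M+\|\widehat M\|_\theta^2I\big)\widehat W . \tag{9}
$$
This equation involves neither $\beta$ nor $c$.

Take $\beta=1$. By Lemmas 1 and 2(b), for almost every initialization $M\to\Pi_T$ for some $T$ of size $K$. In particular $\sigma\to\infty$. So, for almost every $W_0$, the solution of (9) satisfies $\widehat M\to\Pi_T/K$ as $\sigma\to\infty$. This defines $T(W_0)$. Equation (9) commutes with permutations of the coordinates, so $T$ is uniform for Gaussian $W_0$.

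**Step 2. The zero target.** Take $\beta=0$ and any $c_0$. By (5), the only critical point is the origin, so $(W,c)\to0$. Moreover,
$$
\frac d{dt}\log(qe^{-4c})=-2q\|\widehat M\|_\theta^2\ge-2q .
$$
Since $qe^{-4c}\to0$, we again have $\sigma\to\infty$. Hence $\widehat M\to\Pi_T/K$.

Let $W_T$ and $W_{T^c}$ be the two blocks of rows of $W$, and put $\Xi=W_{T^c}W_T^{-1}$. Let $m_-\le m_+$ be the extreme eigenvalues of $W^{\mathsf T}W$. For $\beta=0$, we have shown that $\Xi\to0$, $m_+/m_-\to1$ and $L\to0$.

**Step 3. Entering a trapping region.** Let $\lambda=\max_i\bar B_{ii}$, so that $\theta(\lambda-1)<\gamma$. For $\eta>0$, put
$$
\nu=\frac{\theta}{(\theta+2\eta)(1+\eta)^2}.
$$
Choose $\eta$ so small that $\theta+2\eta\le1$, $\nu\ge1/2$, and
$$
\zeta:=\gamma(1-\eta-3\eta/\theta)\nu-\theta(\lambda-1)>0 .
$$
By (2), $|c|\le(1+\sqrt{d/\theta})\sqrt L$ for every $\beta$. Hence there is $\ell>0$ such that $L<\ell$ implies $e^{4|c|}\le1+\eta$.

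By Step 2 and continuous dependence on $\beta$, there is a time $t_1$ at which, for all small $\beta>0$,
$$
\|\Xi\|_F^2<\eta,\qquad m_+<3m_-/\theta,\qquad e^{-4c}m_->(1+\eta)\nu\beta,\qquad L<\ell . \tag{10}
$$
Since $L$ decreases, $e^{4|c|}\le1+\eta$ for all $t\ge t_1$.

**Step 4. Staying in the region.** Consider the maximal interval starting at $t_1$ on which $W_T$ is invertible and $\|\Xi\|_F^2<\eta$. Let $P$ project onto the range of $W$. Every $y$ in this range satisfies $y_{T^c}=\Xi y_T$. Therefore
$$
\sum_{i\in T}(1-P_{ii})=\sum_{j\notin T}P_{jj}\le\eta .
$$
Since $m_-P\preceq M\preceq m_+P$, it follows that
$$
M_{ii}\ge(1-\eta)m_-\quad(i\in T),\qquad M_{jj}\le\eta m_+\quad(j\notin T). \tag{11}
$$

The extreme eigenvalues $e^{-4c}m_\pm$ of $\widetilde W^{\mathsf T}\widetilde W$ are locally Lipschitz in time. At almost every time their logarithmic derivatives are $2\langle y,Sy\rangle$, where $y$ is a unit eigenvector of $M$ for $m_\pm$. Such a vector has $\|y_T\|^2\ge1-\eta$. Using (11), $M_{ii}\le m_+$ and $\theta\lambda<1$, we get
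$$
\frac12\frac d{dt}\log(e^{-4c}m_-)\ge\theta\beta-(\theta+2\eta)m_-,\qquad
\frac12\frac d{dt}\log(e^{-4c}m_+)\le\beta-\theta m_+ .
$$

The first right side is nonnegative whenever $e^{-4c}m_-\le(1+\eta)\nu\beta$. By (10), $e^{-4c}m_-$ therefore never falls below this level. Thus $m_-\ge\nu\beta\ge\beta/2$. Subtracting the two inequalities now gives
$$
\frac12\frac d{dt}\log\frac{m_+}{m_-}\le3m_--\theta m_+ ,
$$
so $m_+\le3m_-/\theta$ throughout the interval.

Finally, write (8) as $\dot W=AW-W(W^{\mathsf T}W+\frac r2I)$. The second term does not affect $\Xi$, and $A$ is diagonal. Hence $\dot\Xi_{ji}=(A_{jj}-A_{ii})\Xi_{ji}$ for $j\notin T$ and $i\in T$. By (11),
$$
A_{jj}-A_{ii}\le\theta(\lambda-1)\beta-\gamma(1-\eta-3\eta/\theta)m_-\le-\zeta\beta .
$$
So $\|\Xi\|_F$ decays exponentially. Also $W_T^{\mathsf T}W_T\succeq m_-I/(1+\eta)$, so $W_T$ stays invertible. The interval is therefore $[t_1,\infty)$.

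**Step 5. The limit.** The flow converges to a critical point with $\Xi=0$ and $m_->0$. The range of $M$ at this point is spanned by the coordinates in $T$. Then $SM=0$ gives $S\Pi_T=0$, which is equivalent to $(\beta\bar B-M)\Pi_T=0$. Thus $M=\beta\bar B\,\Pi_T$.

For small $\beta$, the normalized risk is consequently $\sum_{j\notin T}\bar B_{jj}^2/\sum_j\bar B_{jj}^2$. For every $\beta$ it lies in $[0,1]$, by (5). Bounded convergence gives the last claim. ∎

### C.3 Critical width: proof of Theorem 3

(a) Consider a second-order point of width $K\ge N$, and put $C=M+S/\theta$. By Lemma 2(a), for $i\le N$,
$$
\lambda_i(C)_+^2\le\max(m_i,m_K/\theta)^2\le m_i^2+(\theta^{-2}-1)m_K^2 .
$$
Let $M'\succeq0$ have rank at most $N$. By the Hoffman–Wielandt inequality, $\|M'-C\|_F^2\ge\|C\|_F^2-\sum_{i\le N}\lambda_i(C)_+^2$. Using (3) and $\|\cdot\|_\theta^2\ge\theta\|\cdot\|_F^2$, we obtain
$$
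\Phi(M')-\Phi(M)\ge\theta\big(\|M'-C\|_F^2-\|S/\theta\|_F^2\big)\ge\theta m_K^2\,(K-N/\theta^2).
$$
This proves the first claim. For $K=N$, equation (5) gives $G_{\mathsf{SGD},N}\ge2\theta Nm_N^2$. The last display then gives $G_{\mathsf{NN},N}-G_{\mathsf{SGD},N}\le(\theta^{-2}-1)G_{\mathsf{SGD},N}$.

(b) Let $J$ consist of the $N$ coordinates least likely to belong to $T(W_0)$. Since $|T|=K$, we have $\mathbb P(T\cap J\ne\emptyset)\le KN/d$.

Choose $\lambda\in[1,1/\theta)$ with $\lambda^{-2}\le\theta^2+\delta$, and put $\bar B=\lambda\Pi_J+\Pi_{J^c}$. Fitting the coordinates in $J$ shows that $G_{\mathsf{NN},N}\ge2\theta\beta^2\lambda^2N$. For a small enough deterministic $\beta$, the convergence in Theorem 2 holds with probability at least $1-\delta$. If it holds and $T\cap J=\emptyset$, then $G_{\mathsf{SGD},K}=2\theta\beta^2K$. This proves (b).

If $K<N/\theta^2$, take $\delta$ small and $d$ large in (b). Width $K$ then fails on a set of initializations of positive measure. Together with (a), this determines $N_*$. ∎

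### C.4 Hardness: proof of Theorem 4

We use the following result [BK99]. There is $\eta_*>0$ such that it is NP-hard to estimate the maximum cut of a 3-regular graph on $n$ vertices to within $\eta_*n$.

Take two disjoint copies of such a graph, with $d=2n$ vertices and adjacency matrix $H$. Its maximum cut $\mathrm{MC}$ is twice that of the original graph. It is attained by a set of size $d/2$: take the two sides of an optimal cut, one in each copy.

For $0<\eta\le1/3$, put
$$
\mu=\eta\gamma\theta,\qquad B=I+\mu H\succeq0,\qquad g(M)=\|B\|_\theta^2-\Phi(M).
$$
Below, $C$ and the constants in $O(\cdot)$ are absolute.

**Lemma 3.** *Let $V_K=(\theta+3\mu^2)K+\mu^2(2/\gamma-1)\,\mathrm{MC}$. Every symmetric $M$ of rank at most $K\le d$ satisfies*
$$
g(M)\le V_K+C\eta^3\gamma\theta^2d .
$$
*Some $M\succeq0$ of rank at most $d/2$ satisfies $g(M)\ge V_{d/2}-C\eta^3\gamma\theta^2d$.*

*Proof.* Let $P$ be an orthogonal projector of rank $K$ with $M=PMP$. Expanding the norms gives
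$$
g(M)=\theta K-\theta\|M-P\|_F^2-\gamma\|M_{\rm o}\|_F^2+2\mu\langle H,M_{\rm o}\rangle . \tag{12}
$$
For a set $T$ of size $K$, write $H=H_1+H_2+H_3$, where the three terms contain the edges inside $T$, across the cut, and inside $T^c$. Each has operator norm at most $3$. By regularity, $\|H_1\|_F^2=3K-\mathrm{cut}(T)$ and $\|H_2\|_F^2=2\,\mathrm{cut}(T)$. Hence
$$
\theta K+\mu^2\big(\|H_1\|_F^2+\|H_2\|_F^2/\gamma\big)=(\theta+3\mu^2)K+\mu^2(2/\gamma-1)\,\mathrm{cut}(T). \tag{13}
$$

**Step 1. A good network is close to a coordinate projector.** For the upper bound, we may assume $g(M)\ge\theta K$. Then (12) gives
$$
\theta\|M-P\|_F^2+\gamma\|M_{\rm o}\|_F^2\le2\mu\sqrt{3d}\,\|M_{\rm o}\|_F .
$$
So $\|M_{\rm o}\|_F^2\le12\mu^2d/\gamma^2$ and $\|M-P\|_F^2\le3\mu^2d/(\gamma\theta)$. Both are $O(\xi)$, where $\xi=\eta^2\theta d$. Consequently
$$
\sum_iP_{ii}(1-P_{ii})=\|P_{\rm o}\|_F^2=O(\xi).
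$$
Let $T$ index the $K$ largest diagonal entries of $P$. Either $P_{ii}\ge1/2$ throughout $T$, or $P_{jj}\le1/2$ throughout $T^c$. In both cases,
$$
\omega:=\sum_{i\in T}(1-P_{ii})=\sum_{j\notin T}P_{jj}\le2\|P_{\rm o}\|_F^2=O(\xi).
$$

**Step 2. Upper bound.** The matrices $\Pi_T(I-P)\Pi_T$ and $\Pi_{T^c}P\Pi_{T^c}$ are positive semidefinite with trace $\omega$. Since $\mathrm{Tr}\,H_1=0$, both $|\langle H_1,P\rangle|$ and $|\langle H_3,P\rangle|$ are at most $3\omega$. In addition,
$$
|\langle H_3,M-P\rangle|=|\langle H_3P,M-P\rangle|\le3\sqrt\omega\,\|M-P\|_F=O(\xi).
$$
Using $\gamma+\theta=1$, we deduce that
$$
\langle H,M_{\rm o}\rangle=\langle\gamma H_1+H_2,M_{\rm o}\rangle+\theta\langle H_1,M-P\rangle+O(\xi).
$$
Insert this in (12), and complete the squares in $M_{\rm o}$ and in $M-P$. The result is
$$
g(M)\le\theta K+\frac{\mu^2}\gamma\|\gamma H_1+H_2\|_F^2+\theta\mu^2\|H_1\|_F^2+O(\mu\xi).
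$$
The main terms equal (13), and $\mu\xi=\eta^3\gamma\theta^2d$. This proves the upper bound.

**Step 3. Lower bound.** Let $T$ be a maximum cut of size $K=d/2$. Put $\alpha=\mu/\gamma=\eta\theta$ and $\Omega=\Pi_{T^c}H\Pi_T-\Pi_TH\Pi_{T^c}$. The matrix $Q=e^{\alpha\Omega}$ is orthogonal. Define
$$
M=Q(\Pi_T+\mu H_1)Q^{\mathsf T}\succeq0,\qquad P=Q\Pi_TQ^{\mathsf T}.
$$
Then $\|M-P\|_F^2=\mu^2\|H_1\|_F^2$. Since $\Omega\Pi_T-\Pi_T\Omega=H_2$ and $\mu\le\alpha$,
$$
\|M_{\rm o}-\mu H_1-\alpha H_2\|_F=O(\alpha^2\sqrt d).
$$
Substituting in (12) shows that $g(M)$ equals (13) up to an error $O(\gamma\alpha^3d)=O(\eta^3\gamma\theta^3d)$. ∎

We now finish the reduction. The coefficient of $\mathrm{MC}$ in $V_K$ is at least $\eta^2\gamma\theta^2$. Also $\|B\|_\theta^2=(\theta+3\mu^2)d\le2\theta d$.

By Lemma 3, a solution to task (a) determines $V_{d/2}$ to within $C(\delta\theta+\eta^3\gamma\theta^2)d$. So does the number $g(M)$ for a solution $M$ to task (b). Its risk guarantee bounds $g(M)$ from below, and Lemma 3 with $K=\lfloor(1+\delta)d/2\rfloor$ bounds it from above.

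Since $\delta=c_*\theta\gamma$, either solution determines $\mathrm{MC}$ to within $C(c_*/\eta^2+\eta)d$. Fix a small absolute constant $\eta_0$ and set $c_*=\eta_0^3$. Choose $\eta\in[\eta_0/2,\eta_0]$ so that $\mu$ is rational. The error is then $O(\eta_0d)$, which is less than $\eta_*n$ when $\eta_0$ is small enough. ∎
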